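# Step-Ahead Error Feedback with Sparsified Gradient: A Sharp Limit on Mismatch Reduction at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-ahead error feedback (SAEF) was designed to reduce the "gradient mismatch" of local error feedback (EF). Its analysis measures the mismatch by the mean squared distance between the points where gradients are computed and the point they update. We determine how much of this distance step ahead can remove as the learning rate tends to zero. We consider $K\ge2$ workers with identical data distributions, a smooth loss, and stochastic gradients with bounded fourth moment and non-degenerate noise.

For SGD without momentum and Top-K or any other deterministic, scale-invariant, contractive sparsifier, **the reduction is at most a factor $(3K+1)/(K-1)$ on every such problem**. Tuning the length of the step raises the limit only to $4K/(K-1)$. Both constants are sharp for Top-K at every sparsity level, whereas scaled sign compression allows a reduction proportional to the dimension. Under Gaussian noise, the Top-K limits persist with any fixed momentum as the compression becomes aggressive, and over long runs step ahead *multiplies* the mismatch by $K-1$. The main tool is a sharp mean–variance inequality for random walks that are reset to zero by an arbitrary rule.

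## 1 Introduction

Gradient compression lowers the communication cost of distributed training. Aggressive compressors are usually combined with local error feedback, in which each worker stores what it did not send and adds it to its next message (Seide et al. 2014; Stich, Cordonnier and Jaggi 2018; Karimireddy et al. 2019).

Xu, Huo and Huang (2021) observed that EF computes gradients at one point and effectively applies them to another. In their method, SAEF, each worker subtracts its own error from the model before computing a gradient, and the errors may occasionally be averaged. If all workers held the same error, this would cancel the workers' contribution to the mismatch.

It is natural to expect a large reduction whenever the gradient dominates the noise. For additive compressors, such as a random mask shared by all workers, Xu and Huang (2022) indeed prove a bound in which step ahead removes the gradient norm from the compression term.

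We show that Top-K behaves differently. Any non-degenerate noise eventually makes the workers send a given coordinate at unrelated times. Their errors then differ by a fixed fraction of their size. Our contributions, all under Assumptions 1–3 below, are as follows:

- We prove that, for sparsified SGD without momentum and as the learning rate tends to zero, step ahead reduces the mismatch by at most $(3K+1)/(K-1)$ on each individual problem. With a tuned coefficient the limit is $4K/(K-1)$. The latter also covers server compression when both rules are evaluated on the same errors.
- We show that both constants are sharp for Top-K, and that scaled sign compression has no dimension-free limit.
- For Top-K with Gaussian noise, we extend the limit to momentum, up to a correction that vanishes with the fraction of coordinates sent. We also show that the long-run mismatch of SAEF is $K-1$ times that of EF.
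- We give a convex example in which step ahead creates a gradient-norm floor that no number of workers removes.

Except for the last item, these results concern the distance through which SAEF is analyzed. They do not bound its practical speedup at large learning rates.

## 2 Step-Ahead Error Feedback

The problem is to minimize $F(x)=\mathbb E f(x;\xi)$ over $\mathbb R^d$ with $K\ge2$ workers. Samples are i.i.d. across workers and iterations, and a bar denotes an average over workers. Following Xu and Huang (2022), we include a step-ahead coefficient $\lambda\in[0,1]$. EF is the case $\lambda=0$ and SAEF is the case $\lambda=1$.

**Algorithm 1.** Fix a learning rate $\eta$, a momentum $\mu\in[0,1)$ and an averaging period $p\le\infty$. Errors and momenta start at zero. At iteration $t$:

1. If $p$ divides $t+1$, replace each local error $e_t^{(k)}$ by $\bar e_t$.
2. Worker $k$ sets $y_t^{(k)}=x_t-\lambda e_t^{(k)}$ and $m_{t+1}^{(k)}=\mu m_t^{(k)}+\nabla f(y_t^{(k)};\xi_t^{(k)})$.
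3. It forms $\Delta_{t+1}^{(k)}=e_t^{(k)}+\eta m_{t+1}^{(k)}$, sends $\mathcal C(\Delta_{t+1}^{(k)})$, and keeps $e_{t+1}^{(k)}=\Delta_{t+1}^{(k)}-\mathcal C(\Delta_{t+1}^{(k)})$.
4. The server forms $\Delta_{t+1}=e_t+\frac1K\sum_k\mathcal C(\Delta_{t+1}^{(k)})$, sets $x_{t+1}=x_t-\mathcal C_0(\Delta_{t+1})$, and keeps $e_{t+1}=\Delta_{t+1}-\mathcal C_0(\Delta_{t+1})$.

Compression is *single-way* if $\mathcal C_0$ is the identity, in which case $e_t=0$.

**Gradient Mismatch.** The auxiliary variable $\tilde x_t=x_t-e_t-\bar e_t$ satisfies $\tilde x_{t+1}=\tilde x_t-\eta\bar m_{t+1}$. With the errors taken after step 1, put

$$A_t=\mathbb E\|\bar e_t\|^2,\qquad D_t=\frac1K\sum_k\mathbb E\|e_t^{(k)}-\bar e_t\|^2 .$$

We call the following quantity the mismatch:

$$\mathcal M_t(\lambda)=\frac1K\sum_k\mathbb E\|x_t-\lambda e_t^{(k)}-\tilde x_t\|^2=\mathbb E\|e_t+(1-\lambda)\bar e_t\|^2+\lambda^2D_t. \tag{1}$$

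Xu, Huo and Huang control gradient differences by $L^2\mathcal M_t$ plus a variance term. They bound $\mathcal M_t(1)$ in their Lemma 1, and compare bounds on $\mathcal M_t(0)$ and $\mathcal M_t(1)$ for the same errors in their Proposition 1. Actual gradient differences also depend on the directions of curvature and may be smaller.

## 3 Limits of Resolving Gradient Mismatch

Let $\nu_x$ be the law of $\nabla f(x;\xi)$, and let TV denote total variation distance.

**Assumption 1** (Loss). $F$ is $L$-smooth and bounded below. The law $\nu_x$ has mean $\nabla F(x)$, and $\mathbb E\|\nabla f(x;\xi)\|^4\le G^4$ for all $x$.

**Assumption 2** (Compressors). $\mathcal C$ and $\mathcal C_0$ are deterministic Borel maps, each satisfying $\|v-\mathcal C(v)\|^2\le(1-\delta)\|v\|^2$ for some $\delta\in(0,1]$. Moreover, $\mathcal C(cv)=c\,\mathcal C(v)$ for $c>0$.

**Assumption 3** (Non-degenerate noise). There are $\Lambda,c_0,r_0>0$ such that $\mathrm{TV}(\nu_x,\nu_y)\le\Lambda\|x-y\|$, and every $\nu_x$ dominates $c_0$ times Lebesgue measure on the ball $\{\|v\|\le r_0\}$.

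By *Gaussian noise* we mean $\nu_x=N(\nabla F(x),s^2I)$ with $s>0$ and bounded $\nabla F$. We then write $\sigma^2=ds^2$. This satisfies Assumption 3. So does any stochastic gradient that obeys Assumption 1 and is uniformly Lipschitz in $x$, once an arbitrarily small independent Gaussian is added. Some noise assumption is necessary, because noiseless workers have $D_t=0$.

We call $\mathcal C$ a *sparsifier* if $\mathcal C(v)_i\in\{0,v_i\}$ for all $v$ and $i$. Global and layer-wise Top-K are examples. Since $K$ counts workers, we write Top-$q$ from now on, with $1\le q<d$, $\delta=q/d$ and ties broken by index. Scaled sign compression is $\mathcal C(v)=\frac{\|v\|_1}{d}\operatorname{sign}(v)$, with $d\ge2$ and $\operatorname{sign}(0)=1$.

### 3.1 Step Ahead

For small $\eta$, the model moves slowly while the rescaled errors $e_t^{(k)}/\eta$ move quickly. Write $R(v)=v-\mathcal C(v)$. Freezing the gradient law at $\nu$ gives the *frozen chain*

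$$m'=\mu m+X,\qquad u'=R(u+m'),\qquad X\sim\nu. \tag{2}$$

Let $\mathcal N$ be the set of laws that satisfy the moment bound of Assumption 1 and the density bound of Assumption 3. For $\nu\in\mathcal N$, the chain has a unique invariant law $\pi_\nu$ (Lemma 5). Under this law define

$$a(\nu)=\mathbb E u,\qquad V(\nu)=\mathbb E\|u-a(\nu)\|^2 .$$

Step ahead removes the mean $a$ from the mismatch but exposes each worker to its own fluctuation. A large gain therefore needs $V\ll\|a\|^2$. The following inequality rules this out.

**Proposition 1.** *Let $U$ be a real random variable with finite variance, and let $X$ be non-constant and independent of $U$. Suppose that $U'\in\{U+X,0\}$ almost surely and that $U'$ has the same law as $U$. Then*

$$(\mathbb EU)^2\le3\operatorname{Var}(U).$$

The decision to reset may depend on anything, including the other coordinates. Applying the proposition to each coordinate of (2) gives

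$$\|a(\nu)\|^2\le3V(\nu)\qquad\text{for every sparsifier and every }\nu\in\mathcal N,\text{ when }\mu=0. \tag{3}$$

**Why three?** An error that grows linearly until it is sent traces a sawtooth. At a random phase it is uniform on an interval $[0,h]$, with squared mean $h^2/4$ and variance $h^2/12$. Proposition 1 says that no noise law and no sending rule does better.

### 3.2 Error Averaging

**Can averaging avoid the limit?** It sets $D_t$ to zero, but the workers separate again within the mixing time of (2). On a fixed problem, averaging relaxes our bound by only $O(1/p)$ after normalization by $\eta^2$ (Corollary 1).

## 4 Theoretical Analysis

Assumptions 1–3 hold throughout, and $\eta\le1/2$. Let $\ell_t$ be the number of iterations since the last averaging, or since the start if there was none.

The constants $C<\infty$ and $\rho\in(0,1)$ depend only on $d$, $\mu$ and the constants in the assumptions. They do not depend on $K,\eta,t,\lambda$ or $p$. We do not claim polynomial dependence on the dimension or the noise level, so the learning rate required may be very small.

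**Lemma 1.** *Let $n\le\ell_t$, and let $\nu\in\mathcal N$ be determined by the samples drawn before iteration $t-n$. Put*

$$\kappa=\max_k\sum_{j=t-n}^{t-1}\mathbb E\,\mathrm{TV}(\nu_{y_j^{(k)}},\nu).$$

*For $k\ne l$, the law of $(e_t^{(k)},e_t^{(l)})/\eta$ is within TV distance $C(\kappa+\rho^n)$ of two conditionally independent copies of $u$ under $\pi_\nu$. Moreover,*

$$\Big|\frac{A_t}{\eta^2}-\mathbb E\Big[\|a(\nu)\|^2+\frac{V(\nu)}K\Big]\Big|+\Big|\frac{D_t}{\eta^2}-\frac{K-1}K\,\mathbb EV(\nu)\Big|\le C\sqrt{\kappa+\rho^n}.$$

### 4.1 SAEF-SGD

Define

$$\Gamma=\frac{3K+1}{K-1},\qquad\text{so that}\qquad 1+\Gamma=\frac{4K}{K-1}.$$

We first compare the rules on the same errors.

**Theorem 1.** *Let $\mathcal C$ be a sparsifier and $\mu=0$. Put $r_t=C(\rho^{\ell_t/2}+\sqrt\eta\log(1/\eta))$. On the errors of any run of Algorithm 1, for all $t$ and all $\lambda\in[0,1]$,*

$$\mathcal M_t(0)\le(1+\Gamma)\,\mathcal M_t(\lambda)+\eta^2r_t .$$

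*With single-way compression, we also have $\mathcal M_t(0)\le\Gamma\,\mathcal M_t(1)+\eta^2r_t$.*

For Top-$q$, $V$ is bounded away from zero on $\mathcal N$ (Lemma 5). The mismatch is therefore of order $\eta^2$, and the remainder is of lower order as $r_t\to0$.

Next we compare separate runs. Let $x(\tau)$ solve $\dot x=-\nabla F(x)$ with $x(0)=x_0$.

**Theorem 2.** *Use single-way compression and $p=\infty$. Fix $\tau>0$, let $t=\lfloor(1-\mu)\tau/\eta\rfloor$, and evaluate $a$ and $V$ at $\nu_{x(\tau)}$. The run with coefficient $\lambda$ satisfies*

$$\lim_{\eta\to0}\frac{\mathcal M_t(\lambda)}{\eta^2}=\Phi(\lambda):=(1-\lambda)^2\Big(\|a\|^2+\frac VK\Big)+\lambda^2\,\frac{K-1}K\,V.$$

*If $\mathcal C$ is a sparsifier and $\mu=0$, then*

$$\Phi(0)\le\Gamma\,\Phi(1),\qquad \Phi(0)\le(1+\Gamma)\min_\lambda\Phi(\lambda).$$

For eight workers, for example, SAEF gains at most $25/7$, however sparse the messages are.

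**Corollary 1.** *Let $\mathcal C$ be a sparsifier and $\mu=0$. With single-way compression and averaging period $p$, every run satisfies*

$$\frac1T\sum_{t<T}\mathcal M_t(0)\le\frac\Gamma T\sum_{t<T}\mathcal M_t(1)+C\eta^2\Big(\frac1p+\frac1T+\sqrt\eta\log\frac1\eta\Big).$$

The proofs are in Appendix D.

### 4.2 SAEF-SGD with Momentum

Momentum correlates the increments of the error, so Proposition 1 no longer applies directly. Under Gaussian noise we recover the same constant in the limit of aggressive compression. Let $\|g\|_-^2$ be the sum of the $\lceil d/2\rceil$ smallest values of $g_i^2$.

**Theorem 3.** *Use Top-$q$ with $\delta\le1/8$, any $\mu\in[0,1)$, and $\nu=N(g,s^2I)$. Then*

$$V(\nu)\ge2^{-14}\Big(\frac{\|g\|_-^2}{\delta^2}+\frac{\sigma^2}\delta\Big),\qquad \|a(\nu)\|^2\le\big(3+\omega_\mu(\delta)\big)V(\nu).$$

*Here $\omega_\mu(\delta)$ is finite, depends only on $\mu$ and $\delta$, and tends to zero as $\delta\to0$ for fixed $\mu$. Consequently, for this compressor and Gaussian noise, Theorems 1 and 2 and Corollary 1 hold with momentum when $\Gamma$ is replaced by $((3+\omega_\mu(\delta))K+1)/(K-1)$.*

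For $\mu=0$, the standard error estimate gives $V=O(\|g\|^2/\delta^2+\sigma^2/\delta)$; see Stich and Karimireddy (2020) and Appendix E. Every gradient with $\|g\|_-\asymp\|g\|$ thus attains the worst-case order. The gradient-norm term that step ahead removes for additive compressors remains for Top-$q$.

**Theorem 4.** *Assume Gaussian noise, single-way Top-$q$ or scaled sign compression, $p=\infty$, and any $\mu\in[0,1)$. Let $V_0=V(N(0,s^2I))>0$. As $\eta\to0$ and $\eta T\to\infty$, the run with coefficient $\lambda$ satisfies*

$$\frac1{\eta^2T}\sum_{t<T}\mathcal M_t(\lambda)=V_0\,\frac{(1-\lambda)^2+(K-1)\lambda^2}{K}+o(1),$$

*uniformly in $K$.*

This covers the usual learning rate $\eta=c\sqrt{K/T}$. For fixed $K$, the average mismatch of SAEF is then asymptotically $K-1$ times that of EF. The proofs are in Appendix E.

## 5 Examples

**Sharpness and the Role of the Compressor.**

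**Theorem 5.** *Fix $K\ge2$, $\tau>0$ and $\mu=0$. Consider convex losses with Gaussian noise in the setting of Theorem 2.*

1. *For Top-$q$ with any $1\le q<d$, the supremum of $\Phi(0)/\Phi(1)$ is $\Gamma$, and the supremum of $\Phi(0)/\min_\lambda\Phi(\lambda)$ is $1+\Gamma$.*
2. *For scaled sign compression, some such problem has $\Phi(0)/\Phi(1)>(d-1)/2$.*

**Effect on the Trained Model.** The fluctuation that step ahead exposes can also harm $x_t$ itself. Let

$$\phi(z)=\max\{-1,\min\{z+z_+,1\}\},\qquad F(x)=\sum_i\int_0^{x_i}\phi(z)\,dz .$$

This loss is convex and $2$-smooth. Put $\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2$.

**Theorem 6.** *On this loss, use Gaussian noise, single-way Top-$q$ with $\delta\le1/8$, $\mu=0$ and $p=\infty$. For all sufficiently small $\eta$, uniformly in $K$,*

$$\text{SAEF: }\ \liminf_{T\to\infty}\mathcal G_T\ge2^{-18}\,\frac{\eta^2\sigma^2}\delta,\qquad\text{EF: }\ \limsup_{T\to\infty}\mathcal G_T\le O(\eta/K)+o(\eta^2).$$

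The ratio of the two floors therefore diverges as $\eta\to0$ with $\eta K\to\infty$. The proofs are in Appendix F.

## 6 Related Works

The closest works are Xu, Huo and Huang (2021) and Xu and Huang (2022). The first recommends stepping ahead when the variance of the local error is below its squared mean. By (3), the stationary variance under a sparsifier is never below one third of the squared mean. The second proves upper bounds for additive compressors, and its noise term has the dependence on $\lambda$ and $K$ seen in Theorem 4.

Xie et al. (2020) and Redie, Arablouei and Werner (2026) prove upper bounds for related ways of applying errors locally. Huang et al. (2022) give minimax lower bounds for compressed optimization. Berg Thomsen, Taylor and Dieuleveut (2026) give tight worst-case rates for EF and EF21 with exact gradients. To our knowledge, no earlier result limits the gain of step ahead on each individual problem.

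Processes that are reset to zero are known as stochastic clearing processes, and Whitt (1981) compares their stationary laws with the uniform law. For laws that are unimodal at zero, the inequality in Proposition 1 is due to Johnson and Rogers (1951). Our laws need not be unimodal, and we allow two-sided increments and arbitrary resets.

Several tools are borrowed. Lemma 3 adapts the maximum principle of renewal theory. The last step of Lemma 4 is the classical bound on Gini's mean difference. Freezing the slow variable is standard in stochastic approximation (Kushner and Yin 2003). The asymmetric loss in Theorem 6 follows lower bounds for local SGD (Woodworth et al. 2020; Glasgow, Yuan and Ma 2022).

## 7 Conclusion

For sparsified SGD with non-degenerate noise, a small learning rate and many workers, step ahead removes asymptotically at most two thirds of the mismatch, or three quarters after tuning. Top-K approaches both limits. Finite-sum noise without a density, and the exact constant for momentum at a fixed sparsity, remain open.

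## Appendix A. Update of the Auxiliary Variable

Steps 3 and 4 of Algorithm 1 give

$$\tilde x_{t+1}=x_t-e_t-\frac1K\sum_k\Delta_{t+1}^{(k)}=\tilde x_t-\eta\bar m_{t+1}.$$

Averaging does not change $\tilde x_t$. As in Xu, Huo and Huang (2021), set $\eta'=\eta/(1-\mu)$ and $z_t=\tilde x_t-\mu\eta'\bar m_t$. Then

$$z_{t+1}=z_t-\frac{\eta'}K\sum_k\nabla f(y_t^{(k)};\xi_t^{(k)}). \tag{4}$$

**Lemma 2.** *The $L^4$ norm of $m_t^{(k)}$ is at most $C$. The $L^4$ norms of $e_t^{(k)}$, $e_t$, $x_{t+1}-x_t$ and $y_t^{(k)}-z_t$ are at most $C\eta$. For fixed $\tau$, uniformly in $K$,*

$$\max_{t\le\tau/\eta'}\mathbb E\|z_t-x(\eta't)\|=O(\sqrt\eta),\qquad\frac1T\sum_{t<T}\mathbb E\|\nabla F(z_t)\|^2=O\Big(\frac1{\eta T}+\eta\Big).$$

*Proof.* Put $\gamma=\sqrt{1-\delta}$. Minkowski's inequality gives $\|m_t^{(k)}\|_{L^4}\le G/(1-\mu)$ and

$$\|e_{t+1}^{(k)}\|_{L^4}\le\gamma\big(\|e_t^{(k)}\|_{L^4}+\eta'G\big)$$

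before any averaging. Averaging does not increase the maximum of these norms over $k$. This bounds the local errors. Since compression at most doubles a norm, the same recursion bounds the server error, and the other moment bounds follow.

By smoothness, (4) is an Euler step for the gradient flow, plus a term of $L^2$ norm $O(\eta^2)$, plus a martingale difference of $L^2$ norm $O(\eta)$. Over at most $\tau/\eta'$ steps these perturbations sum to $O(\sqrt\eta)$ in $L^2$. The flow itself satisfies the Euler recursion with error $O(\eta^2)$ per step. Gronwall's inequality gives the first estimate.

Smoothness and $\|\nabla F\|\le G$ also give

$$\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\eta'\,\mathbb E\|\nabla F(z_t)\|^2+C\eta^2 .$$

Summing over $t$ gives the second estimate. ∎

## Appendix B. Proposition 1

The first lemma allows small errors, which we need for momentum.

**Lemma 3.** *Let $X$ be independent of $Z$, and let $Z'$ have the law of $Z$. Suppose $\Pr(Z'\ne Z+X,\ |Z'|>r)\le\varepsilon$ for some $r\ge0$. Let $S_N$ be a sum of $N$ independent copies of $X$. For all $y\in\mathbb R$, $h\ge0$ and $N\ge1$,*

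$$\Pr(y\le Z\le y+h)\le\Pr(Z\le h+r)+N\varepsilon+\sup_w\Pr(w\le S_N\le w+h).$$

*Proof.* Let $\psi(y)=\Pr(y\le Z\le y+h)$ and $b=\Pr(Z\le h+r)$. If $[y,y+h]$ meets $[-r,r]$, then $y\le r$, so $\psi(y)\le b$. Otherwise,

$$\psi(y)=\Pr(y\le Z'\le y+h)\le\Pr(y\le Z+X\le y+h)+\varepsilon=\mathbb E\psi(y-X)+\varepsilon .$$

In both cases,

$$(\psi(y)-b)_+\le\mathbb E(\psi(y-X)-b)_++\varepsilon .$$

Iterating $N$ times gives $(\psi(y)-b)_+\le\mathbb E\psi(y-S_N)+N\varepsilon$. With $S_N$ independent of $Z$, the expectation equals $\Pr(y\le Z+S_N\le y+h)$. Conditioning on $Z$ bounds it by the supremum. ∎

**Lemma 4.** *Suppose that $Z$ has finite variance and*

$$\Pr(y\le Z\le y+h)\le\Pr(Z\le h)\qquad\text{for all }y\in\mathbb R,\ h\ge0. \tag{5}$$

*Then $\mathbb EZ\le\sqrt{3\operatorname{Var}(Z)}$.*

*Proof.* Let $Q(w)=\inf\{z:\Pr(Z\le z)\ge w\}$. For $0<v<w<1$, the interval $[Q(v),Q(w)]$ has probability at least $w-v$. By (5), $\Pr(Z\le Q(w)-Q(v))\ge w-v$, and hence

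$$Q(w-v)\le Q(w)-Q(v).$$

Integrating over the triangle $0<v<w<1$ yields

$$\int_0^1(1-w)Q(w)\,dw\le\int_0^1(2w-1)Q(w)\,dw .$$

Substitute $1-w=\frac12-\frac12(2w-1)$ and use $\int_0^1Q=\mathbb EZ$. This gives

$$\mathbb EZ\le3\int_0^1(2w-1)\big(Q(w)-\mathbb EZ\big)\,dw\le\sqrt{3\operatorname{Var}(Z)}.$$

The last step is Cauchy–Schwarz with $\int_0^1(2w-1)^2dw=1/3$. ∎

*Proof of Proposition 1.* Apply Lemma 3 with $r=\varepsilon=0$. For non-constant i.i.d. summands and fixed $h$, the Kolmogorov–Rogozin inequality gives $\sup_w\Pr(w\le S_N\le w+h)\to0$ (Rogozin 1961). Thus $U$ satisfies (5), and so does $-U$. Apply Lemma 4 to both. ∎

## Appendix C. Lemmas on the Frozen Chain

We use the following form of Harris' theorem (Hairer and Mattingly 2011). Suppose that a Markov kernel $P$ and a function $W\ge0$ satisfy $PW\le\beta W+b$ with $\beta<1$. Suppose also that $P(w,\cdot)\ge\alpha\chi$ on $\{W\le H\}$, where $\alpha>0$, $\chi$ is a probability measure and $H>2b/(1-\beta)$. Then $P$ has a unique invariant law $\pi$, and

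$$\mathrm{TV}(P^n(w,\cdot),\pi)\le C\rho^n(1+W(w)),$$

with $C$ and $\rho<1$ depending only on $\alpha,\beta,b,H$.

**Lemma 5.** *For $\nu\in\mathcal N$, the kernel $P$ of (2) has a unique invariant law $\pi_\nu$. Its fourth moment is bounded in terms of $\delta,\mu,G$ alone. Uniformly over $\mathcal N$,*

$$\mathrm{TV}(P^n(w,\cdot),\pi_\nu)\le C\rho^n(1+\|w\|).$$

*For Top-$q$ and scaled sign compression, $\inf_{\mathcal N}V>0$.*

*Proof.* **Drift.** Put $\theta=2/(1-\mu)$, $W=\|u\|+\theta\|m\|$ and $\beta=\max\{\sqrt{1-\delta},\ \mu(3-\mu)/2\}<1$. Pathwise,

$$W'\le\sqrt{1-\delta}\,\|u\|+(1+\theta)\|m'\|\le\beta W+(1+\theta)\|X\|.$$

Hence $\|W_n\|_{L^4}\le\beta^nW_0+b$, where $b=(1+\theta)G/(1-\beta)$.

**Minorization.** Let $H=3b/(1-\beta)$ and choose $N$ with $\beta^NH\le r_0/8$. Start from $W\le H$. With probability bounded below uniformly over $\mathcal N$, the next $N$ inputs all have norm at most $(1-\beta)r_0/(8(1+\theta))$. The resulting state $(u,m)$ has $\|u\|+\|m\|\le r_0/4$.

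For the following two inputs, set $Z=u+\mu m+X_1$ and $m_2=\mu(Z-u)+X_2$. The map $(X_1,X_2)\mapsto(Z,m_2)$ preserves volume. If $\|Z\|\le r_0/4$ and $\|m_2\|\le r_0/2$, both inputs have norm at most $r_0$. So the law of $(Z,m_2)$ dominates $c_0^2$ times Lebesgue measure on this product of balls.

The new state is $(R(R(Z)+m_2),m_2)$, a fixed function of $(Z,m_2)$. Let $\chi$ be its law when $(Z,m_2)$ is uniform on the product. We have shown that $P^{N+2}(w,\cdot)\ge\alpha\chi$ on $\{W\le H\}$, with a uniform $\alpha>0$.

**Conclusion.** Harris' theorem applies to $P^{N+2}$. By uniqueness, its invariant law is also invariant for $P$. The TV bound extends to all $n$ because $P$ does not increase TV distance. The moment bound follows from the drift estimate and Fatou's lemma.

Finally, $\pi_\nu(W\le H)\ge1/2$ by Markov's inequality, so $\pi_\nu\ge\alpha\chi/2$. For Top-$q$, each level set of $R$ lies in finitely many hyperplanes. For scaled sign, it lies in finitely many lines. Since $R(Z)+m_2$ has a density, $u$ is non-constant under $\chi$. Thus $V(\nu)\ge\frac\alpha2\operatorname{Var}_\chi(u)>0$. ∎

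*Proof of Lemma 1.* By homogeneity, $(e_j^{(k)}/\eta,m_j^{(k)})$ follows (2) between times $t-n$ and $t$, with input law $\nu_{y_j^{(k)}}$. For workers $k$ and $l$, couple each input maximally with a draw from $\nu$. Make these couplings independently across workers given the past.

Given the history at time $t-n$, the auxiliary draws are i.i.d. with law $\nu$. They drive two conditionally independent frozen chains, started at the true states. These chains agree with the true ones except with probability $2\kappa$. Lemmas 2 and 5 now give the TV claim.

Laws $P,Q$ at TV distance $\varepsilon$ satisfy

$$|Ph-Qh|\le\sqrt\varepsilon\,\big(\|h\|_{L^2(P)}+\|h\|_{L^2(Q)}\big). \tag{6}$$

Our fourth moments are bounded. Hence, up to an error $C\sqrt{\kappa+\rho^n}$, the quantity $\eta^{-2}\mathbb E\|e_t^{(k)}\|^2$ equals $\mathbb E(\|a\|^2+V)$, and $\eta^{-2}\mathbb E\langle e_t^{(k)},e_t^{(l)}\rangle$ equals $\mathbb E\|a\|^2$. Substitute these into

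$$A_t=\frac1{K^2}\sum_{k,l}\mathbb E\langle e_t^{(k)},e_t^{(l)}\rangle,\qquad D_t=\frac1K\sum_k\mathbb E\|e_t^{(k)}\|^2-A_t .\qquad∎$$

## Appendix D. Mismatch of SAEF-SGD

*Proof of Theorem 1.* In Lemma 1, take $n=\min\{\ell_t,\lceil\log\eta/\log\rho\rceil\}$ and $\nu=\nu_{x_{t-n}}$. Assumption 3 and Lemma 2 give $\kappa\le C\eta n^2$. By (3),

$$\|a\|^2+\frac VK\le\Gamma\,\frac{K-1}K\,V.$$

Since $3\le\Gamma\le7$, we obtain $A_t\le\Gamma D_t+\eta^2r_t$ with $C$ independent of $K$. By (1), this is the single-way claim.

In general, put $b^2=\mathbb E\|e_t+(1-\lambda)\bar e_t\|^2$. The Minkowski and Cauchy–Schwarz inequalities give

$$\mathcal M_t(0)\le\big(b+\lambda\sqrt{A_t}\big)^2\le(1+\Gamma)\Big(b^2+\frac{\lambda^2A_t}\Gamma\Big)\le(1+\Gamma)\mathcal M_t(\lambda)+\tfrac43\eta^2r_t.$$

Enlarging $C$ finishes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $\nu=\nu_{x(\tau)}$ and fixed $n$. By Lemma 2 and Assumption 3, $\kappa\to0$ as $\eta\to0$. Letting $n\to\infty$ afterwards and using (1) gives the limit.

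Inequality (3) gives $\Phi(0)\le\Gamma\Phi(1)$. Therefore

$$\Phi(\lambda)\ge\Big((1-\lambda)^2+\frac{\lambda^2}\Gamma\Big)\Phi(0)\ge\frac{\Phi(0)}{1+\Gamma}.\qquad∎$$

*Proof of Corollary 1.* Averaging splits the run into at most $T/p+1$ blocks. Each block contributes at most $1/(1-\sqrt\rho)$ to $\sum_t\rho^{\ell_t/2}$. Now sum Theorem 1 over $t$. ∎

## Appendix E. Mismatch of SAEF-SGD with Momentum

*Proof of Theorem 3.* Run (2) in stationarity. Write $a_i$ and $V_i$ for the mean and variance of $u_i$.

**Lower bound.** The selection probabilities of the coordinates sum to $q$. At least $\lceil d/2\rceil$ of them are therefore at most $2\delta$. Fix such a coordinate $i$, and let $n=\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$.

With probability at least $3/4$, coordinate $i$ is not selected in $n$ given steps. On this event,

$$u_{n,i}-u_{0,i}=S:=\sum_{j=1}^nm_{j,i}.$$

The stationary momenta are jointly Gaussian, with mean $g_i/(1-\mu)$, variance at least $s^2$, and nonnegative covariances. So $S$ is Gaussian and $b^2:=\mathbb ES^2\ge n^2g_i^2+ns^2$.

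We have $\Pr(|S|\ge b/2)\ge1/2$. This is immediate if $|\mathbb ES|\ge b/2$. Otherwise $\operatorname{Var}S\ge3b^2/4$, and the probability is at least $\Pr(|N(0,1)|\ge1/\sqrt3)>1/2$.

It follows that $\Pr(|u_{n,i}-u_{0,i}|\ge b/2)\ge1/4$. By stationarity, $4V_i\ge b^2/16$ and $2\mathbb E|u_i|\ge b/8$. Hence

$$V_i\ge\frac{n^2g_i^2+ns^2}{64},\qquad\mathbb E|u_i|\ge\frac s{64\sqrt\delta}. \tag{7}$$

Summing over these coordinates gives the lower bound on $V$.

**The constant three.** We claim that for each $\varepsilon>0$ there is $B=B(\mu,\varepsilon)$ such that every coordinate of every such chain satisfies

$$a_i^2\le(3+\varepsilon)V_i+Bs^2. \tag{8}$$

For $\mu=0$ this is Proposition 1. For $\mu>0$, define

$$\zeta=\frac\mu{1-\mu}\Big(m_i-\frac{g_i}{1-\mu}\Big),\qquad Z=u_i+\zeta .$$

The variable $\zeta$ is centered Gaussian with variance $c_\mu s^2$, where $c_\mu$ depends only on $\mu$. If the coordinate is not selected, then $Z'=Z+X_i/(1-\mu)$. If it is selected, then $Z'=\zeta'$.

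Suppose that (8) fails with $B=j$ for every $j\ge1$. Rescale the scalar variables of the $j$th counterexample, changing sign if necessary, so that $a_i=1$. Then $s_j\to0$, $\mathbb EZ_j=1$ and $\limsup_j\operatorname{Var}Z_j\le1/(3+\varepsilon)$. A subsequence converges in law to some $Z_\infty$ with mean $1$ and variance at most $1/(3+\varepsilon)$.

Fix $y$, $h\ge0$ and $r>0$. Apply Lemma 3 to $Z_j$ and the interval $[y-r,y+h+r]$, with $N_j=\lceil s_j^{-4}\rceil$. Its two error terms are at most

$$2N_j\exp\Big(-\frac{r^2}{2c_\mu s_j^2}\Big)\qquad\text{and}\qquad\frac{h+2r}{s_j\sqrt{N_j}},$$

and both tend to zero. The portmanteau theorem gives

$$\Pr(y\le Z_\infty\le y+h)\le\liminf_j\Pr(y-r<Z_j<y+h+r)\le\Pr(Z_\infty\le h+3r).$$

Letting $r\downarrow0$ shows that $Z_\infty$ satisfies (5). Lemma 4 then gives $1\le3/(3+\varepsilon)$, a contradiction. This proves (8).

Sum (8) over $i$ and use $\sigma^2\le2^{14}\delta V$. The second inequality of the theorem follows with

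$$\omega_\mu(\delta)=\inf_{\varepsilon>0}\big(\varepsilon+2^{14}B(\mu,\varepsilon)\,\delta\big).$$

Appendix D used $\mu=0$ only through (3), so its arguments apply with the new constant. ∎

For the upper bound quoted after Theorem 3, let $\mu=0$ and $w=\mathbb E\|u\|^2$. Contraction and Young's inequality give $w\le(1-\delta/2)w+2\|g\|^2/\delta+\sigma^2$. Thus $V\le w\le4\|g\|^2/\delta^2+2\sigma^2/\delta$.

*Proof of Theorem 4.* Take $\nu=N(0,s^2I)$, enlarging $\mathcal N$ if necessary. For both compressors, $R$ is odd outside a null set. The kernel of (2) therefore commutes with negation, and uniqueness of $\pi_\nu$ makes it symmetric. In particular, $a(\nu)=0$.

We have $\mathrm{TV}(\nu_y,\nu)\le\|\nabla F(y)\|/(2s)$. For fixed $n$, Lemma 2 shows that the time average of $\kappa$ in Lemma 1 is

$$O\Big(n\sqrt{1/(\eta T)+\eta}\Big).$$

The first $n$ iterations contribute $O(n/T)$ to the normalized average mismatch. Average Lemma 1 over the remaining iterations and apply Jensen's inequality. Take the stated limit, and then let $n\to\infty$. No constant depends on $K$. ∎

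## Appendix F. Proofs for the Examples

*Proof of Theorem 5.* Any prescribed vector $g$ can be realized as $\nabla F(x(\tau))$. Take $x_0=e^\tau g$ and a Huber loss that equals $\|x\|^2/2$ on a ball containing $x_0$. It therefore suffices to study (2) with $\nu=N(g,s^2I)$.

As $s\to0$, the two-sided stationary chains have uniformly bounded fourth moments. Along a subsequence they converge in law, together with their first two moments, to a stationary sequence. The limit satisfies $u_{t+1}=R(u_t+g)$ for some resolution of ties or of signs at zero, because this relation is closed. We work with such a limit.

**Top-$q$.** Let $g$ have $q$ *fast* entries equal to $1$ and $d-q$ *slow* entries equal to $1/n$. If coordinate $i$ is not reset during $N$ steps, it increases by $Ng_i$. By stationarity, the probability of this tends to zero as $N\to\infty$. Hence $u_i\in\{0,g_i,2g_i,\dots\}$.

All fast entries of $u+g$ are at least $1$. A slow coordinate can therefore be selected only when its entry is at least $1$. It follows that $\Pr(u_i=j/n)$ is the same for $j=0,\dots,n-1$. In particular, each slow coordinate is reset with probability at most $1/n$ per step.

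If no slow coordinate is reset at time $t$, all fast coordinates vanish at time $t$. If, in addition, some slow $u_{t,i}\ge1$, then a slow coordinate must be reset at time $t+1$. Therefore

$$\Pr(\text{some fast }u_i\ne0)\le d/n,\qquad\Pr(\text{some slow }u_i\ge1)\le2d/n.$$

As $n\to\infty$, the fast coordinates converge in law to zero and each slow coordinate converges to the uniform law on $[0,1]$. Fourth moments stay bounded, so $\|a\|^2\to(d-q)/4$ and $V\to(d-q)/12$.

Choosing $n$ large and then $s>0$ small makes $\|a\|^2/V$ arbitrarily close to $3$. Both suprema now follow from Theorem 2 and the identities

$$\frac{\Phi(0)}{\Phi(1)}=\frac{K\|a\|^2/V+1}{K-1},\qquad\frac{\Phi(0)}{\min_\lambda\Phi(\lambda)}=1+\frac{\Phi(0)}{\Phi(1)}. \tag{9}$$

**Scaled sign.** Let $g=(1,0,\dots,0)$, $\Delta=u+g$ and $h=\|\Delta\|_1/d$. Stationarity of $u_1$ shows that the first entry of the message has mean $1$, so $\mathbb Eh\ge1$. Since $\|u'\|^2=\|\Delta\|^2-dh^2$, stationarity also gives

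$$d\,\mathbb Eh^2=2\mathbb Eu_1+1 .$$

We have $|u_i'|=\big||\Delta_i|-h\big|$ and $\sum_i(|\Delta_i|-h)=0$. Thus $\sum_{i\ge2}|u_i'|\ge|u_1'|$, and by stationarity the same holds for $u$. Consequently,

$$dh\ge|u_1+1|+|u_1|\ge2u_1+1 .$$

The two displays give $\mathbb Eh\ge\mathbb Eh^2$, so $\mathbb E(h-1)^2\le1-\mathbb Eh\le0$. Hence $h=1$ almost surely. The displays then force $u_1=(d-1)/2$ almost surely.

For $i\ge2$ we now have $|u_i'|=\big||u_i|-1\big|$. Equality of second moments gives $\mathbb E|u_i|=1/2$. Equality of first moments then gives $\mathbb E\big|1-|u_i|\big|=\mathbb E(1-|u_i|)$, so $|u_i|\le1$ and $\mathbb Eu_i^2\le1/2$.

Thus $\|a\|^2\ge(d-1)^2/4$ and $V\le(d-1)/2$ in the limit. By (9), $\Phi(0)/\Phi(1)>(d-1)/2$ for some small $s>0$. ∎

*Proof of Theorem 6.* **SAEF.** Since $\langle\nabla F(y),y\rangle\ge0$, Lemma 2 gives $\mathbb E\|\tilde x_{t+1}\|^2\le\mathbb E\|\tilde x_t\|^2+C\eta^2$. Hence $\mathbb E\|\tilde x_T\|=O(\sqrt T)$. By (4),

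$$\frac1{KT}\sum_{t<T}\sum_k\mathbb E\nabla F(y_t^{(k)})\to0\qquad\text{as }T\to\infty. \tag{10}$$

For all real $x$ and $e$,

$$|\phi(x-e)-\phi(-e)|\le\min\{2|x|,2\}\le2|\phi(x)|,\qquad|\phi(e)-e-e_+|\le4e^2. \tag{11}$$

Apply the TV claim of Lemma 1 and (6) with $\nu=N(0,s^2I)$, as in the proof of Theorem 4. The law $\pi_\nu$ is symmetric. By the second inequality in (11), the average of $\mathbb E\phi(-e_{t,i}^{(k)})$ over $t$ and $k$ equals

$$\eta\Big(\tfrac12\mathbb E_{\pi_\nu}|u_i|+o(1)\Big)$$

as $T\to\infty$ and then $\eta\to0$, uniformly in $K$.

Combine this with (7), (10) and the first inequality in (11). For at least $d/2$ coordinates,

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\phi(x_{t,i})|\ge\eta\Big(\frac s{256\sqrt\delta}-o(1)\Big).$$

Jensen's inequality gives $\liminf_T\mathcal G_T\ge(2^{-17}-o(1))\,\eta^2\sigma^2/\delta$, which proves the claim.

**EF.** For $\eta L\le1/2$, smoothness and the inequality $-2\langle v,w\rangle\le\|v-w\|^2-\|w\|^2$ give

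$$\mathbb EF(\tilde x_{t+1})\le\mathbb EF(\tilde x_t)-\frac\eta4\,\mathbb E\|\nabla F(x_t)\|^2+\frac{\eta L^2}2\,\mathcal M_t(0)+\frac{L\eta^2\sigma^2}{2K}.$$

Sum over $t$ and apply Theorem 4 with $\lambda=0$. This yields

$$\limsup_{T\to\infty}\mathcal G_T\le\frac{2L\eta\sigma^2}K+2L^2\eta^2\Big(\frac{V_0}K+o(1)\Big).\qquad∎$$
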